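# A Tight Ω(n log n) Lower Bound on Optimality Certificates for Submodular and Bisubmodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A certificate for the minimum of a submodular or bisubmodular function is a list of its values that no function of the same class with a smaller minimum can match. The usual certificate, a convex combination of greedy vertices, lists about $n^2$ values on $n$ elements, and no superlinear lower bound appears to be known. We give an explicit submodular function, depending only on cardinality, for which every certificate has $\Omega(n\log n)$ values. The bound carries over to bisubmodular functions, and it survives the promise that all values are polynomially bounded integers. Thus a minimization algorithm that never errs makes $\Omega(n\log n)$ evaluations on every run on this input, even if it uses randomness or correctly guesses the entire function. A short argument from a theorem of Dobbins shows that the order $n\log n$ is exact, for bisubmodular functions on signed ring families as well.

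## 1 Introduction

We first explain how the size of certificates comes up in the design of minimization algorithms. After that we review the known bounds, state our results, and outline the remaining sections.

### 1.1 Motivation

Let $f$ be a submodular or bisubmodular function on a ground set $E$ of size $n$, given by an evaluation oracle. We write SFM and BSFM for the two minimization problems. Exhibiting a minimizer takes one evaluation. Proving that nothing is better is harder, because it amounts to showing that a point satisfies exponentially many inequalities $w(S)\le f(S)$.

If $w$ is a vertex of the polyhedron of $f$, then the $n$ values read by the greedy algorithm prove that it is feasible. Any other point is customarily written in terms of up to $n+1$ vertices. McCormick and Fujishige [15] use this representation in their strongly polynomial and fully combinatorial BSFM algorithms, and in their conclusions they ask for a different one.

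Any replacement would still have to deduce feasibility from values of $f$. So we can ask what this task costs, whatever the format of the deduction.

**Certification Problem:** Given all of $f$, find a smallest family $\mathcal Q$ of sets such that every (bi)submodular $g$ that agrees with $f$ on $\mathcal Q$ has $\min g\ge \min f$.

In particular, could some representation make every feasible point as cheap to verify as a vertex, up to a constant factor? We show that none can.

#### 1.1.1 Why Not Just Count Vertices?

Consider $f(X)=\min(|X|,1)-|X|/n$. To write $0$ as a convex combination of greedy vertices, every element has to come first in one of the orders. The prefixes of size $k$ then cover $E$, so there are at least $n/k$ of them, and about $n\ln n$ prefixes in all.

Yet $2n+2$ values certify that $f\ge0$. A submodular $g$ that matches $f$ on $\emptyset$, $E$, the singletons and their complements has all marginal values at least $-1/n$. Hence $g(X)\ge 1-|X|/n$ for $X\neq\emptyset$. A lower bound must therefore deal with arbitrary deductions from submodularity, and these can be cheaper than any convex combination.

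### 1.2 History of Certificates and Lower Bounds

The quadratic certificate comes from Edmonds' min-max theorem [6] and Cunningham's use of convex combinations [4]. It underlies the combinatorial algorithms for SFM [13, 17] and BSFM [10, 15]. Chakrabarty, Lee, Sidford, and Wong [3] pointed out that no shorter nondeterministic proof was known. Jiang [14] solves SFM with $O(n^2\log n)$ evaluations, and Ene and Nguyen [7] recently attained this count in strongly polynomial time.

On the other side, Harvey [12] proved that SFM needs $n$ evaluations, and Graur, Pollner, Ramaswamy, and Weinberg [11] raised this to $2n$. They also showed that their perturbation method, which does bound certificates, cannot exceed $n+1$ for SFM. (Their quadratic bound is for a different problem, in which $\emptyset$ and $E$ are forbidden.) Chakrabarty, Graur, Jiang, and Sidford [2] proved that deterministic algorithms need $\Omega(n\log n)$ evaluations. Their adaptive adversary makes a minimizer hard to find, which gives no bound on the cost of verifying one.

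Our main result concerns the function

$$f_m(X)=1-\left(\frac{|X|}{n}\right)^2-\left(1-\frac{|X|}{n}\right)^m. \tag{1}$$

Let $n$ be sufficiently large and let $m$ be even with $\ln^4 n\le m\le n^{1/200}$. Then $f_m$ is submodular, takes values in $[0,1]$, and has minimum $0$. Theorem 3.7 shows that at least $(n\log_2 m)/128$ values are needed even to prove that the minimum is at least $-m^{-66}$. The largest allowed $m$ gives $\Omega(n\log n)$. As far as we know this is the first superlinear lower bound on certificates for SFM or BSFM. It implies the bound of [2] up to the constant, and extends it to zero-error randomized and nondeterministic algorithms.

Two ingredients are borrowed. Hiding a random half of $E$ by flattening a function near the balanced sets is a technique of Feige, Mirrokni, and Vondrák [8]; see also Svitkina and Fleischer [19]. Seshadhri and Vondrák [18] used LP duality to study extensions of partial submodular functions. The new part is the analysis of the dual solution. We show that it must behave like a distribution on chains, and that such a distribution cannot carry an element through a range of sizes in which few evaluated sets contain that element.

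### 1.3 Organization of the Paper

Section 2 fixes notation, turns a certificate into a linear functional, and recalls two tail bounds. Section 3 proves the lower bound. Section 4 transfers it to BSFM and to integer values, and shows that it has the right order. That section also determines the worst-case cost of verifying a point on a face of given dimension. Section 5 lists some questions that remain.

## 2 Background on Certificates

### 2.1 Preliminaries

A function $g:2^E\to\mathbb R$ is *submodular* if

$$g(X+e)+g(X+i)-g(X)-g(X+e+i)\ge0\quad\text{for all } X \text{ and distinct } e,i\notin X. \tag{2}$$

A *signed set* is a pair $S=(S^+,S^-)$ of disjoint subsets of $E$, with incidence vector $\chi^S\in\{0,\pm1\}^E$. We write $3^E$ for the family of signed sets, $\sqsubseteq$ for componentwise inclusion, and $w(S)$ for $w^{\mathsf T}\chi^S$. With $Y^\pm=S^\pm\cup T^\pm$, put

$$S\sqcap T=(S^+\cap T^+,\,S^-\cap T^-),\qquad S\sqcup T=(Y^+-Y^-,\,Y^--Y^+).$$

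A *signed ring family* $\mathcal R$ is a subfamily of $3^E$ closed under both operations; we always assume that $\emptyset\in\mathcal R$. A function on $\mathcal R$ is *bisubmodular* if $f(S)+f(T)\ge f(S\sqcap T)+f(S\sqcup T)$. Its polyhedron is $P_{\mathcal R}(f)=\{w\mid w(S)\le f(S)\text{ for all }S\in\mathcal R\}$. Submodularity is the case $\mathcal R=\{(X,\emptyset)\mid X\subseteq E\}$.

For $\delta\ge0$, a family $\mathcal Q$ is a *$\delta$-certificate* for $f$ if every (bi)submodular $g$ with the same domain that agrees with $f$ on $\mathcal Q$ has $\min g\ge\min f-\delta$. A *certificate* is a $0$-certificate. If an algorithm never errs, then the sets it evaluates in any one run, together with its output, form a certificate. Indeed, the same run is possible for every $g$ that agrees with $f$ on these sets.

### 2.2 Certificates as Linear Functionals

We identify $X\subseteq E$ with $\chi^X\in[0,1]^E$. Products of vectors are coordinatewise, and we use the normalizations

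$$\langle u\rangle=\frac1n\sum_e u_e,\qquad t=t(x)=\langle x\rangle,\qquad \partial_e=n\,\frac{\partial}{\partial x_e}.$$

Thus $\partial_e\langle ux\rangle=u_e$. A *test function* is a $C^2$ function on $[0,1]^E$. We also allow $C^1$ functions with finitely many $C^2$ pieces, separated by hyperplanes whose normals have no zero coordinate.

**Lemma 2.1** *Let $\mathcal Q$ be a $\delta$-certificate for a submodular $f$ with minimum $0$, and let $S\subseteq E$. There are a functional $L(G)=\sum_{Q\in\mathcal Q}c_QG(Q)$ with $L(f)\ge-\delta$, and a finite nonnegative measure $\mu$ on triples $(x,e,i)$ with $x\in[0,1]^E$ and $e\ne i$, such that every test function satisfies*

$$L(G)=G(S)+\int\partial_e\partial_iG(x)\,d\mu. \tag{3}$$

*Hyperplanes whose normals have no zero coordinate are $\mu$-null.*

**Proof:** Consider the LP that minimizes $g(S)$ subject to (2) and to $g=f$ on $\mathcal Q$. It is feasible, and its value is at least $-\delta$. An optimal dual solution expresses the functional $g\mapsto g(S)$ as $L$ plus a nonnegative combination of the left sides of (2), with $L(f)\ge-\delta$.

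For a test function $G$, the left side of (2) is $-n^{-2}$ times the average of $\partial_e\partial_iG$ over the square with corners $X$, $X+e$, $X+i$, $X+e+i$. To obtain $\mu$, spread $n^{-2}$ times each dual multiplier uniformly over its square. ■

We call $(x,e,i)$ *mixed* if exactly one of $e,i$ belongs to $S$, and *pure* otherwise. A test function is *split* if it is a function of the coordinates in $S$ plus a function of the other coordinates. For a split function only pure triples contribute to (3). We also use repeatedly that $L(G)$ depends only on the values of $G$ on $\mathcal Q$.

### 2.3 Two Tail Bounds

Let $\sigma\in[-2,2]^E$ have independent coordinates of mean zero. Let $z$ be a fixed vector, and $M$ a fixed matrix with Frobenius norm $\|M\|_F$. Hoeffding's inequality and the Hanson–Wright inequality [16, Theorem 1.1] give, for an absolute constant $c>0$ and all $s>0$,

$$\Pr[|z^{\mathsf T}\sigma|>s]\le2e^{-s^2/(8\|z\|_2^2)},\qquad \Pr[|\sigma^{\mathsf T}M\sigma-\mathbb E\,\sigma^{\mathsf T}M\sigma|>s]\le2e^{-c\min(s^2/\|M\|_F^2,\ s/\|M\|_F)}.$$

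Call a random variable *tame* if it is a constant plus $(z^{\mathsf T}\sigma+\sigma^{\mathsf T}M\sigma)/n$, where $\|z\|_2$ and $\|M\|_F$ are $O(\sqrt n)$. A tame variable is within $n^{-1/3}$ of its mean, except with probability $\exp(-\Omega(n^{1/6}))$.

## 3 The Lower Bound

### 3.1 Basic Framework of the Proof

Throughout this section $n$ is sufficiently large, $m$ is even with $\ln^4n\le m\le n^{1/200}$, and all implied constants are absolute. Put

$$\phi(t)=1-t^2-(1-t)^m,\qquad \alpha(t)=m(1-t)^{m-1},$$

so that $f_m=\phi(t)$ and $\phi'=\alpha-2t$. We have $\phi(0)=\phi(1)=0$ and $\phi''\le-2$ on $\mathbb R$. Hence $f_m$ is submodular with minimum $0$. For $k\le4$ the $k$th derivative of $\phi$ is $O(m^k)$ on $[0,2]$. We fix the parameters

$$K=m^4,\qquad \eta=m^{-12},\qquad\tau=m^{-40},\qquad\epsilon=m^{-60},\qquad\nu=m^{-66}.$$

Note that $\nu\ge n^{-1/3}$. Up to Theorem 3.7 we work under the following assumption, which leads to a contradiction.

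**Assumption.** *For some $\beta\in[m^{-1/2},1/4]$, the function $f_m$ has a $\nu$-certificate $\mathcal Q$ with at most $n^2$ members, at most $n/32$ of which have size in $(\beta n,2\beta n]$.*

We add $\emptyset$ and $E$ to $\mathcal Q$.

Here is the idea, which is not used formally. Suppose that the certificate came from a distribution on greedy orders, and think of $t$ as time. Since $\phi'$ is positive only near $0$, every element must sometimes arrive early. An element that arrives early belongs to all the prefixes of that order between times $\beta$ and $2\beta$. By the Assumption, most elements belong to too few members of $\mathcal Q$ for this to happen.

For a general certificate we recover the arrival times from $L$, applied to a random set $S$. The term $-t^2$ in $\phi$ penalizes shortcuts like the one in Section 1.1.1.

### 3.2 Slots, Light Elements, and Clocks

Put $r=\beta/K$, so that $r\ge m^{-9/2}$. Divide $(\beta,2\beta]$ into the *slots* $(\beta_j,\beta_j+r]$, where $\beta_j=\beta+(j-1)r$ for $j=1,\dots,K$. A set $Q$ is *in* a slot if $t(Q)$ is. Choose $C^2$ functions $\zeta_j:\mathbb R\to[0,1]$ that equal $0$ up to $\beta_j+r/8$ and $1$ from $\beta_j+3r/8$ on, with $\zeta_j'=O(1/r)$ and $\zeta_j''=O(1/r^2)=O(m^9)$.

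An element is *light* for slot $j$ if it belongs to at most $rn/4$ members of $\mathcal Q$ in that slot, and *heavy* otherwise. Let $U_j$ be the set of light elements, and let

$$v=\mathbf 1-\frac1K\sum_j\chi^{U_j}\in[0,1]^E$$

record how often each element is heavy. If slot $j$ holds $N_j$ members of $\mathcal Q$, then it has at most $2\beta nN_j/(rn/4)=8KN_j$ heavy elements. Therefore

$$\langle v\rangle\le\frac8n\sum_jN_j\le\frac14. \tag{4}$$

#### 3.2.1 The Random Set

Put each $e$ into $S$ independently with probability $p_e=1/2-\epsilon v_e$, so that $S$ is slightly biased against heavy elements. Let $\sigma_e=1/(2p_e)$ for $e\in S$, and $\sigma_e=-1/(2(1-p_e))$ for $e\notin S$. Then $3/4\le|\sigma_e|\le2$, and direct calculation gives

$$\mathbb E\,\sigma_e=0,\qquad \mathbb E\,\chi^S_e\sigma_e=\tfrac12,\qquad|\sigma_e|=1+2\epsilon v_e\sigma_e,\qquad\chi^S_e=p_e+2p_e(1-p_e)\sigma_e. \tag{5}$$

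The *imbalance* with weights $u$ is $d_u(x)=\langle u\sigma x\rangle$. We abbreviate $d=d_{\mathbf 1}$ and $d_j=d_{\chi^{U_j}}$, and we let $\mathcal U=\{\mathbf 1,v,\chi^{U_1},\dots,\chi^{U_K}\}$. In the picture with greedy orders, $2L(\omega(t)d_u)$ is approximately the average over $e$ of $u_e$ times the value of $\omega$ at the arrival time of $e$.

Time can be estimated from the coordinates in $S$ alone, or from the others alone, by the two *clocks*

$$a(x)=2\langle\sigma\chi^Sx\rangle,\qquad b(x)=-2\langle\sigma\chi^{E-S}x\rangle.$$

By (5),

$$\frac{a-b}2=d,\qquad \hat t:=\frac{a+b}2=\langle|\sigma|x\rangle=t+2\epsilon d_v. \tag{6}$$

#### 3.2.2 Private Clocks

The clocks $a$ and $b$ agree only approximately on $\mathcal Q$. A light element gets its own pair of clocks, which agree exactly on the few sets in the slot that contain it.

For $e\in U_j$, consider the span of $\chi^{\{e\}}$ and the vectors $\chi^Q$ for all $Q\in\mathcal Q$ in slot $j$ with $e\in Q$. Let $P^{ej}$ be the orthogonal projection onto the orthogonal complement of this span. Define

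$$y^{ej}=P^{ej}\sigma,\qquad a_{ej}(x)=2\langle y^{ej}\chi^Sx\rangle,\qquad b_{ej}(x)=-2\langle y^{ej}\chi^{E-S}x\rangle.$$

Since $a_{ej}-b_{ej}=2\langle y^{ej}x\rangle$, we have

$$a_{ej}(Q)=b_{ej}(Q)\quad\text{if }Q\in\mathcal Q\text{ is in slot }j\text{ and }e\in Q. \tag{7}$$

Put $t_{ej}(Q)=\frac1n\sum_{i\in Q}P^{ej}_{ii}$, which does not depend on $S$. The diagonal entries of $P^{ej}$ lie in $[0,1]$, and its kernel has dimension at most $rn/4+1\le rn/2$. So

$$t(Q)-r/2\le t_{ej}(Q)\le t(Q). \tag{8}$$

**Lemma 3.1** *There is a choice of $S$ such that for all $Q\in\mathcal Q$, $u\in\mathcal U$, $1\le j\le K$, and $i\in E$:*

(i) $|d_u(Q)|\le\nu$ *and* $|d_u(S)-\langle u\rangle/2|\le\nu$;

(ii) $a_{ej}(Q)$ *and* $b_{ej}(Q)$ *are within $\nu$ of $t_{ej}(Q)$ for all $e\in U_j$;*

(iii) $|y_i^{ej}|\le m$ *for all $e\in U_j$;*

(iv) $\bigl|\frac1n\sum_{e\in Q\cap U_j}\sigma_e\,\zeta_j(t_{ej}(Q))\bigr|\le\nu$;

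(v) $\bigl|\frac1n\sum_{e\in Q\cap U_j}\sigma_e\,r\zeta_j'(t_{ej}(Q))\,y_i^{ej}\bigr|\le\nu$.

**Proof:** There are polynomially many conditions, so it suffices to show that each fails with superpolynomially small probability.

The variables in (i) and (iv) are affine in $\sigma$ with coefficients $O(1/n)$. For $d_u(S)$ this uses $\sigma\chi^S=(\sigma+|\sigma|)/2$ and (5). So they are tame. The mean of $d_u(S)$ is $\langle u\rangle/2$, and the other means are $0$.

By the last identity in (5), $na_{ej}(Q)$ has linear part $2(P^{ej}(p\chi^Q))^{\mathsf T}\sigma$, and its quadratic part has matrix $\mathrm{diag}(4p(1-p)\chi^Q)P^{ej}$. Hence $a_{ej}(Q)$ is tame. Its mean is $t_{ej}(Q)$, because $\mathbb E\,\chi^S_i\sigma_l$ is $1/2$ for $l=i$ and $0$ otherwise. The same holds for $b_{ej}(Q)$, which differs from it by the tame mean-zero variable $2\langle y^{ej}\chi^Q\rangle$.

Rows of $P^{ej}$ have norm at most $1$. Thus (iii) fails with probability at most $2e^{-m^2/8}$.

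The sum in (v), without its factor $1/n$, is a quadratic form in $\sigma$. Row $e$ of its matrix is either zero or a bounded multiple of row $i$ of $P^{ej}$, so the variable is tame. The matrix has zero diagonal because $P^{ej}\chi^{\{e\}}=0$, so the mean is $0$. ■

We fix such an $S$, and take $L$ and $\mu$ from Lemma 2.1 with $\delta=\nu$. By (i), the functions $a$, $b$, and $\hat t$ take values in $[0,2]$ on the cube.

### 3.3 Where the Measure Lives

Applying (3) to $\phi(t)$ gives $-\nu\le1-2\int d\mu$, so $\mu$ has total mass at most $1$. This yields the crude bound

$$|L(G)|\le|G(S)|+\sup|\partial_e\partial_iG|. \tag{9}$$

We now compare $f_m$ with a submodular function that nearly agrees with it on $\mathcal Q$ and nearly vanishes at $S$. The comparison shows that the certificate has almost no slack to spend. Part (c) is where the bias of $S$ enters.

**Lemma 3.2** (a) *The pure triples have measure $O(m^{-57})$.*

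(b) *For $\tau\le\rho\le1/4$ we have $\mu\{|d|\le\rho\}=O(m\rho)$.*

(c) $L(\phi'(t)d_v)\le O(m^{-5})$.

**Proof:** For $\nu\le\rho\le1/4$ define

$$G_\rho=\begin{cases}\frac12[\phi(a-\rho)+\phi(b+\rho)]&\text{if }d>\rho,\\ \phi(\hat t)&\text{if }|d|\le\rho,\\ \frac12[\phi(a+\rho)+\phi(b-\rho)]&\text{if }d<-\rho.\end{cases}$$

By (6), the values and first derivatives match at $d=\pm\rho$, so $G_\rho$ is a test function. Inside the strip, $\partial_e\partial_iG_\rho=\phi''(\hat t)|\sigma_e\sigma_i|\le-1$. Outside it, this derivative is $0$ on mixed triples and at most $-4\sigma_e\sigma_i\le-1$ on pure triples.

By Lemma 3.1(i), $G_\rho=\phi(\hat t)$ on $\mathcal Q$. Also $a(S)=1+O(\nu)$ and $b(S)=0$, so $G_\rho(S)=O(m\rho)$. Hence (3) gives

$$L(\phi(\hat t))\le O(m\rho)-\mu(\text{pure or }|d|\le\rho). \tag{10}$$

Next, Taylor's formula and (6) give

$$\phi(\hat t)=\phi(t)+2\epsilon\phi'(t)d_v+4\epsilon^2d_v^2\int_0^1(1-s)\,\phi''(t+2\epsilon sd_v)\,ds.$$

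The last term and its second derivatives are $O(\epsilon^2m^4)$. By (9) and $L(f_m)\ge-\nu$,

$$L(\phi(\hat t))\ge-\nu+2\epsilon L(\phi'(t)d_v)-O(\epsilon^2m^4). \tag{11}$$

By (9) again, $L(\phi'(t)d_v)=O(m^3)$. So (10) and (11) bound the measure in (10) by $O(m\rho+\epsilon m^3)$. This proves (b), and with $\rho=\nu$ it proves (a). For $\rho=\nu$ they also give $L(\phi'(t)d_v)\le O(m\nu/\epsilon+\epsilon m^4)$, which is (c). ■

### 3.4 Recovering Arrival Times

The coefficients of $L$ may be large and of either sign. Nevertheless, $L$ is small on every smooth function that vanishes to first order on $\mathcal Q$.

**Lemma 3.3** *Let $R$ be $C^2$ on the cube. Suppose that $|R|\le\rho_0$ and $|\partial_eR|\le\rho_1$ on $\mathcal Q$, and that $|\partial_e\partial_iR|\le\rho_2$ everywhere, for all $e,i\in E$ (including $e=i$). Then*

$$|L(R)|\le O(m^2)\,(\rho_0/\tau+\rho_1+\tau\rho_2).$$

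**Proof:** On the cube the distance $D_Q(x)=\langle|x-\chi^Q|\rangle$ is affine, with $\partial_eD_Q=\pm1$. So $Z=\sum_{Q\in\mathcal Q}e^{-D_Q/\tau}$ satisfies $|\partial_eZ|\le Z/\tau$ and $|\partial_e\partial_iZ|\le Z/\tau^2$.

Fix a smooth $h:\mathbb R\to[0,1]$ that is $0$ up to $1/2$ and $1$ from $1$ on, and put $\psi=h(Z)$. Then $\psi=1$ on $\mathcal Q$, so $L(R)=L(R\psi)$. The first derivatives of $\psi$ are $O(1/\tau)$, and its second derivatives are $O(1/\tau^2)$.

Let $\lambda=\ln(2|\mathcal Q|)=O(\ln n)$. Each point in the support of $\psi$ has $D_Q\le\tau\lambda$ for some $Q\in\mathcal Q$. Expanding $R$ about that $Q$, we get at such a point

$$|\partial_eR|\le\rho_1+\tau\lambda\rho_2,\qquad|R|\le\rho_0+\tau\lambda\rho_1+\tau^2\lambda^2\rho_2.$$

Therefore $|\partial_e\partial_i(R\psi)|\le O(\lambda^2)(\rho_0/\tau^2+\rho_1/\tau+\rho_2)$.

On the support of $\psi$ we also have $|d|\le\nu+2\tau\lambda\le3\tau\lambda$. So the support misses $S$, and by Lemma 3.2(b) it has measure $O(m\tau\lambda)$. The claim follows from (3), since $\lambda^3=O(m)$. ■

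The next lemma says that elements arrive at unit rate during the early period where $\alpha$ is concentrated.

**Lemma 3.4** $L(\alpha(t)d)=\frac12+O(m^{-20})$.

**Proof:** Put $A(t)=1-(1-t)^m$, so that $A'=\alpha$. The function $G=\frac12[A(a)-A(b)]$ is split, with second derivatives $O(m^2)$, and $G(S)=\frac12+O(m\nu)$. By (3) and Lemma 3.2(a), $L(G)=\frac12+O(m^{-55})$.

The derivative $\partial_eG$ is $\sigma_e\alpha(a)$ for $e\in S$ and $\sigma_e\alpha(b)$ otherwise. In comparison, $\partial_e(\alpha(t)d)=\sigma_e\alpha(t)+\alpha'(t)d$. On $\mathcal Q$ we have $|d|\le\nu$ and $a,b=t+O(\nu)$. So Lemma 3.3 applies to $R=G-\alpha(t)d$ with $\rho_0,\rho_1=O(m^2\nu)$ and $\rho_2=O(m^3)$. It gives $L(R)=O(m^{-22})$. ■

We also need arrival rates to be nonnegative, which rules out proofs that drop elements after using them.

**Lemma 3.5** *Let $u\in\mathcal U$. Let $\omega$ be a nonnegative $C^2$ function on $[0,1]$ with $\omega,|\omega'|,|\omega''|\le W$. Then $L(\omega(t)d_u)\ge-O(W\eta)$.*

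**Proof:** Put $\bar u=u+\eta\mathbf 1$ and $\bar d=d_{\bar u}=d_u+\eta d$. Then $|\bar d|\le2\nu$ on $\mathcal Q$, and $\bar d(S)\ge\eta d(S)>2\tau$.

We first bound $\mu\{\bar d\le2\tau\}$. The test function $F=\max(2\tau-\bar d,0)^2$ agrees on $\mathcal Q$ with $(2\tau-\bar d)^2$. Applying Lemma 3.3 to the latter gives $L(F)=O(m^2\tau)$.

On the other hand $F(S)=0$, and $\partial_e\partial_iF$ equals $2\bar u_e\bar u_i\sigma_e\sigma_i$ where $\bar d<2\tau$ and vanishes where $\bar d>2\tau$. This product is at most $-\eta^2$ on mixed triples, and is $O(1)$ on pure triples. So (3) and Lemma 3.2(a) give

$$\mu\{\bar d\le2\tau\}=O\bigl((m^2\tau+m^{-57})/\eta^2\bigr)=O(m^{-14}). \tag{12}$$

Now smooth the function $\max(\tau-s,0)$ to a convex $C^2$ function $\theta(s)$ that equals $\tau-s$ for $s\le\tau/2$, vanishes for $s\ge2\tau$, and has $\theta''=O(1/\tau)$. Let $G=\omega(t)\theta(\bar d)$. Then $G(S)=0$ and

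$$\partial_e\partial_iG=\omega\theta''\,\bar u_e\bar u_i\sigma_e\sigma_i+\omega'\theta'\,(\bar u_e\sigma_e+\bar u_i\sigma_i)+\omega''\theta.$$

The first term is nonpositive on mixed triples and $O(W/\tau)$ on pure triples. The other two terms are $O(W)$, and they vanish unless $\bar d\le2\tau$. By Lemma 3.2(a) and (12),

$$L(G)\le O(W)(m^{-57}/\tau+m^{-14})\le O(W\eta).$$

On $\mathcal Q$ we have $G=\tau\omega(t)-\omega(t)d_u-\eta\,\omega(t)d$. By (9), both $L(\omega(t))$ and $L(\omega(t)d)$ are $O(W)$. Hence $L(\omega(t)d_u)=-L(G)+O(W\eta)\ge-O(W\eta)$. ■

### 3.5 Light Elements Arrive Late

Now we use the private clocks. The next lemma says that, on average over the slots, almost no element arrives before a slot for which it is light.

**Lemma 3.6** $\displaystyle\frac1K\sum_{j}L\bigl((1-\zeta_j(t))\,d_j\bigr)=O(m^{-2})$.

**Proof:** By (8), Lemma 3.1(ii), and $\nu\le r/8$, for every $e\in U_j$ we have

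$$\zeta_j(a_{ej}(Q))=\zeta_j(b_{ej}(Q))=\zeta_j(t(Q))\quad\text{if }Q\in\mathcal Q\text{ is not in slot }j. \tag{13}$$

Define two test functions by

$$H_j(x)=\frac1n\sum_{e\in U_j\cap S}\sigma_ex_e\,\zeta_j(a_{ej}(x))+\frac1n\sum_{e\in U_j-S}\sigma_ex_e\,\zeta_j(b_{ej}(x)),$$

$$\tilde H_j(x)=\frac1n\sum_{e\in U_j}\sigma_ex_e\,\zeta_j(a_{ej}(x)).$$

By Lemma 3.1(iii), their second derivatives are $O(m^2/r^2)=O(m^{11})$. At $Q\in\mathcal Q$ only terms with $e\in Q$ contribute, so (7) and (13) give $H_j(Q)=\tilde H_j(Q)$. Thus $L(H_j)=L(\tilde H_j)$ exactly. We estimate the two sides separately.

The function $H_j$ is split. Also $a_{ej}(S)=a_{ej}(E)$, so (13) gives $\zeta_j(a_{ej}(S))=1$. Therefore $H_j(S)=d_j(S)$, and this equals $L(d_j)$ because $d_j$ is linear. By (3) and Lemma 3.2(a),

$$L(H_j)=L(d_j)+O(m^{-46}). \tag{14}$$

For the other side we apply Lemma 3.3 to

$$R=\frac1K\sum_j\bigl(\tilde H_j-\zeta_j(t)d_j\bigr),$$

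for which we can take $\rho_2=O(m^{11})$. Let $Q\in\mathcal Q$. By Lemma 3.1(ii) and (iv), $\tilde H_j(Q)=O(\nu/r)$. Since $|d_j(Q)|\le\nu$, we can take $\rho_0=O(m^{-61})$.

Writing $[\,\cdot\,]$ for an indicator, the first derivatives at $Q$ are

$$\partial_i\tilde H_j=[i\in U_j]\,\sigma_i\zeta_j(a_{ij}(Q))+\frac{2\chi_i^S}{n}\sum_{e\in Q\cap U_j}\sigma_e\,\zeta_j'(a_{ej}(Q))\,y_i^{ej},$$

$$\partial_i\bigl(\zeta_j(t)d_j\bigr)=[i\in U_j]\,\sigma_i\zeta_j(t(Q))+\zeta_j'(t(Q))\,d_j(Q).$$

In the first line, replacing $a_{ej}(Q)$ by $t_{ej}(Q)$ changes the second term by $O(\nu m/r^2)$, by Lemma 3.1(ii) and (iii). After that replacement the term is $O(\nu/r)$ by Lemma 3.1(v). The second term in the second line is also $O(\nu/r)$.

By (13), the first terms of the two lines are equal unless $Q$ is in slot $j$, and this happens for at most one $j$. So we can take $\rho_1=O(1/K+\nu m/r^2)=O(m^{-4})$.

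Lemma 3.3 now gives $L(R)=O(m^{-2})$. Together with $L(\tilde H_j)=L(H_j)$ and (14), this proves the lemma. ■

### 3.6 Putting the Estimates Together

We can now prove the main theorem. The steps of the proof are marked in boldface.

**Theorem 3.7** *Let $n$ be sufficiently large, and let $m$ be even with $\ln^4n\le m\le n^{1/200}$. Every $m^{-66}$-certificate for $f_m$ has at least $(n\log_2m)/128$ members. More precisely, if it has at most $n^2$ members, then for every $\beta\in[m^{-1/2},1/4]$ more than $n/32$ of them have size in $(\beta n,2\beta n]$.*

**Proof:** Suppose that the second statement fails, so that the Assumption holds.

**Light elements get almost none of the early gain:** Put $\omega_j(t)=1-\zeta_j(t)+m^{-2}-(1-t)^{m-1}$. This is nonnegative for $t\le\beta$, where $\zeta_j=0$. It is also nonnegative for $\beta\le t\le 1$, where $(1-t)^{m-1}\le e^{-(m-1)/\sqrt m}\le m^{-2}$. Lemma 3.5 with $W=O(m^9)$ gives

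$$L\bigl((1-t)^{m-1}d_j\bigr)\le L\bigl((1-\zeta_j(t))d_j\bigr)+m^{-2}L(d_j)+O(m^{-3}).$$

Here $L(d_j)=d_j(S)=O(1)$. Average over $j$, apply Lemma 3.6, and multiply by $m$. The average of the $d_j$ is $d-d_v$, so we get $L(\alpha(t)(d-d_v))\le O(1/m)$.

**Heavy elements get almost all of it:** By the previous step and Lemma 3.4, $L(\alpha(t)d_v)\ge\frac12-O(1/m)$.

**Heavy elements are too few to pay it back:** Lemma 3.5 with $\omega=2-2t$, together with Lemma 3.1(i) and (4), gives

$$L(2t\,d_v)\le2d_v(S)+O(\eta)\le\langle v\rangle+O(\eta)\le\tfrac14+O(\eta).$$

**The Assumption is false:** Since $\phi'=\alpha-2t$, the last two steps give $L(\phi'(t)d_v)\ge\frac14-O(1/m)$. For large $n$ this contradicts Lemma 3.2(c).

**The total count:** The first statement is trivial for a certificate with more than $n^2$ members. Otherwise apply the second statement with $\beta=2^{-k}$ for each integer $k$ with $2\le k\le\frac12\log_2m$. These ranges of sizes are disjoint, and there are at least $\frac14\log_2m$ of them. ■

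## 4 Extensions

### 4.1 Bisubmodular and Integer-Valued Functions

Since SFM is BSFM on a particular signed ring family, Theorem 3.7 already applies to BSFM. To reach functions defined on all of $3^E$ we use the standard embedding (see [10])

$$g^\pm(S)=g(S^+)+g(E-S^-)-g(E).$$

This is bisubmodular when $g$ is submodular. To see it, apply submodularity to the pairs $S^+,T^+$ and $E-S^-,E-T^-$, and then to the pair $Y^+,E-Y^-$, with $Y^\pm$ as in Section 2.1.

**Corollary 4.1** *For all sufficiently large $n$ there are explicit instances of SFM on $2^E$ and of BSFM on $3^E$ for which every certificate has $\Omega(n\log n)$ members. This remains true if the instances and all competing functions are required to have integer values of magnitude $O(n^4)$. An algorithm that never errs makes $\Omega(n\log n)$ evaluations on every terminating run on these instances.*

**Proof:** Let $m$ be the largest even integer not exceeding $n^{1/200}$. Theorem 3.7 settles SFM.

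Given a family of signed sets $S$, let $\mathcal Q$ consist of $E$ and all the sets $S^+$ and $E-S^-$. If $g$ agrees with $f_m$ on $\mathcal Q$, then $g^\pm$ agrees with $f_m^\pm$ on the given family. We have $\min f_m^\pm=0$ and $g^\pm(X,\emptyset)=g(X)$. So a certificate of size $N$ for $f_m^\pm$ yields one of size at most $2N+1$ for $f_m$.

For integer values, put $\tilde g(X)=\lfloor n^3g(X)\rfloor+|X|(n-|X|)$. Rounding changes the left side of (2) by less than $2$, and the last term adds $2$. So this map preserves submodularity, and $\min\tilde f_m=0$.

Suppose that $|\mathcal Q|+n+2<(n\log_2m)/128$. Theorem 3.7 supplies a submodular $g$ with $\min g<-n^{-1/3}$ that agrees with $f_m$ on $\mathcal Q$, $\emptyset$, $E$, and the singletons. Submodularity gives $g(X)\le n\phi(1/n)\le m$ and $g(X)\ge-g(E-X)\ge-m$. Thus $|\tilde g|\le n^4$, while $\min\tilde g<-n^{8/3}+n^2<0$. The embedding then gives the integer version for BSFM.

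The statement on algorithms follows from Section 2.1. ■

### 4.2 The Order $n\log n$ Is Exact

The matching upper bound is a short deduction from the following case of a theorem of Dobbins [5]; see also [1].

*Every point of a polytope of dimension at most $2k$ is the midpoint of two points that lie in faces of dimension at most $k$.*

The same holds for a point $y$ of a polyhedron $F$ that contains no line. The set $F\cap(2y-F)$ is then bounded, so we can intersect $F$ with a box containing this set in its interior. We also need the standard fact behind the signed greedy algorithm, which we prove for completeness.

**Lemma 4.2** *Let $\emptyset=Z_0\sqsubset\dots\sqsubset Z_p=Z$ be a maximal chain of a signed ring family $\mathcal T$. Every bisubmodular $h$ on $\mathcal T$ that vanishes on the chain is nonnegative. The vectors $\chi^{Z_1},\dots,\chi^{Z_p}$ form a basis of the span of $\{\chi^X\mid X\in\mathcal T\}$.*

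**Proof:** First let $X\sqsubseteq Z$ be in $\mathcal T$, and put $X_l=X\sqcap Z_l$. By maximality, $X_l\sqcup Z_{l-1}$ is $Z_{l-1}$ or $Z_l$. So $h(X_l)\ge h(X_{l-1})$, and hence $h(X)\ge0$.

For any $X\in\mathcal T$, the signed set $Z\sqcup(Z\sqcup X)$ contains $Z$, and so equals $Z$. It follows that $X\sqcup Z\sqsubseteq Z$, and then $h(X)\ge h(X\sqcap Z)+h(X\sqcup Z)\ge0$.

Applying this to $h$ and $-h$, for linear $h$, shows that the chain spans. Its nonzero vectors are independent because their supports strictly increase. ■

Say that $\mathcal Q$ *proves* $w\in P_{\mathcal R}(f)$ if $w\in P_{\mathcal R}(g)$ for every bisubmodular $g$ on $\mathcal R$ that agrees with $f$ on $\mathcal Q$.

**Theorem 4.3** *Let $f$ be bisubmodular on a signed ring family $\mathcal R$, with $f(\emptyset)=0$. If $w$ lies in a face of $P_{\mathcal R}(f)$ of dimension at most $k$, where $k\ge1$, then some family of at most $n+1+2k(\log_2k+2)$ signed sets proves $w\in P_{\mathcal R}(f)$. Moreover, $f$ has a certificate with at most $2n\log_2n+5n+1$ members.*

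**Proof:** Let $V$ be the span of the incidence vectors of $\mathcal R$. Orthogonal projection onto $V$ changes no value $w(S)$. So we work in $P=P_{\mathcal R}(f)\cap V$, which contains no line.

For $y\in P$ let $\kappa(y)$ be the dimension of the smallest face containing $y$. The sets tight for $y$ form a signed ring family. By Lemma 4.2, each maximal chain of tight sets has $\dim V-\kappa(y)$ nonempty members.

We claim that if $\kappa(y)\le2^l$, then any such chain can be enlarged by at most $\kappa(y)+(l+1)2^l$ signed sets to a family that proves $y\in P_{\mathcal R}(f)$. We use induction on $l$.

If $\kappa(y)=0$, then the chain is maximal in $\mathcal R$. Lemma 4.2, applied to $g-y$, shows that nothing need be added. If $\kappa(y)=1$, then $y$ lies on a segment or a ray, and one more set extends the chain for each endpoint. This suffices, since $P_{\mathcal R}(g)$ is convex and its recession cone depends only on $\mathcal R$. This settles $l=0$.

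For $l\ge1$, write $y=(y'+y'')/2$ within the smallest face containing $y$, with $\kappa(y'),\kappa(y'')\le2^{l-1}$. The chain is tight for $y'$, and adding $\kappa(y)-\kappa(y')$ sets makes it maximal for $y'$. By induction, $y'$ needs at most $\kappa(y)+l2^{l-1}$ new sets in all, and so does $y''$. The sum is at most $\kappa(y)+(l+1)2^l$, which proves the claim.

Taking $l=\lceil\log_2k\rceil$ and counting the initial chain gives the first statement.

For the second statement we shift all values except the one at $\emptyset$, a device used for SFM in [9]. Let $f^*=\min f\le0$. For $g$ with $g(\emptyset)=0$, let $g^\circ$ equal $g-f^*$ on nonempty signed sets and $0$ on $\emptyset$. This operation preserves bisubmodularity, and $0\in P_{\mathcal R}(f^\circ)$.

Take the family constructed above for this point, with $k=n$; it contains $\emptyset$. Any $g$ that agrees with $f$ on the family has $g^\circ\ge0$, and so $\min g\ge f^*$. ■

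Thus the worst-case size of a smallest certificate is $\Theta(n\log n)$, for both SFM and BSFM. Theorem 4.3 is an existence statement and does not bound the cost of finding the family.

### 4.3 Verifying a Point on a Face

We can now answer the question of Section 1.1 for faces of every dimension.

**Corollary 4.4** *Let $1\le k<n$. In the worst case over bisubmodular $f$ on $3^E$ with $f(\emptyset)=0$, and over points $w$ in faces of dimension at most $k$, the number of values needed to prove $w\in P_{3^E}(f)$ is $\Theta(n+k\log k)$.*

**Proof:** The upper bound is Theorem 4.3. For the lower bound choose $E'\subseteq E$ with $|E'|=k+1$. On $3^{E'}$ take the function $f_m^\pm$ of Corollary 4.1, or the zero function if $k$ is too small for that corollary. Extend it to $f$ on $3^E$ by ignoring the other elements.

The polyhedron contains $0$. Its points vanish outside $E'$ and have coordinate sum $0$, so its dimension is at most $k$.

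A family that proves $0\in P_{3^E}(f)$ restricts to a certificate on $E'$, and so has $\Omega(k\log k)$ members when $k$ is large. It also has at least $n-k-1$ members. Otherwise some nonzero linear function supported on $E-E'$ would vanish on the family, and adding it to $f$ would create a negative value. ■

## 5 Conclusions and Open Questions

Verifying a vertex of a submodular or bisubmodular polyhedron takes a linear number of evaluations. Verifying a general point takes $\Theta(n\log n)$ in the worst case. So any method of representing feasible points, with or without linear algebra, must sometimes rest on a logarithmic factor more values than a vertex does. The lower bound applies to deductions that are always correct, and it says nothing about algorithms that may err with small probability.

We made no attempt to optimize constants, and those in Theorems 3.7 and 4.3 are far apart. It would be interesting to know whether the constant $1$ in the count $n\ln n$ of Section 1.1.1 can be approached for unrestricted certificates.

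For functions with values in $[0,1]$, Theorem 3.7 gives the bound $\Omega(n\log(1/\delta))$ on $\delta$-certificates when $n^{-1/4}\le\delta\le(\ln n)^{-300}$. Is this the correct dependence on $\delta$? In particular, do $O(n)$ values suffice for constant $\delta$?

Finally, our proof lets the competing function be an arbitrary submodular function with polynomially bounded values. It does not apply when that function is promised to be a matroid rank function or a cut function, plus a linear term. We do not know whether exact certificates of linear size always exist under either promise.
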